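\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\divg}{div}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}
\newcommand{\La}{\mathcal L_a}
\newcommand{\Ls}{\mathcal L_s}
\newcommand{\Pt}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\muT}{\bar\mu_T}
\newcommand{\abs}[1]{\lvert#1\rvert}
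\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ren}{\operatorname R}

\title[Space-Time LSI from a Single Transport Map]{Space-Time Log-Sobolev Inequality and Hypocoercive Hypercontractivity from a Single Transport Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the space-time logarithmic Sobolev inequality of Li and Lu for controlled kinetic paths in a convex potential. Earlier proofs transport the spatial marginal to equilibrium at each time, differentiate the transport cost twice, and approximate rough paths by smooth controlled paths. We treat time as one more position variable and use a single Brenier map in dimension $d+1$. The result then follows from a static HWI inequality for positive tensors, which applies directly to rough paths. We also deduce the hypercontractivity and R\'enyi decay theorems of Li and Lu for underdamped Langevin dynamics. The constants are improved, and no upper bound on the Hessian of the potential is needed.
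\end{abstract}

\maketitle

\section{Introduction}

For a reversible diffusion, the theorem of Gross~\cite{Gross} identifies the logarithmic Sobolev inequality (LSI) with hypercontractivity, the gain of integrability that Nelson~\cite{Nelson} had found for the Ornstein--Uhlenbeck semigroup. For a probability measure $\mu_x\propto\e^{-U(x)}\ud x$ on $\RR^d$, the LSI with constant $\rho>0$ reads
\begin{equation}\label{eq:lsi}
 \Ent_{\mu_x}(q):=\int q\log q\ud\mu_x\le\frac1{2\rho}\int\frac{\abs{\nabla q}^2}{q}\ud\mu_x
 \qquad\text{for all probability densities }q.
\end{equation}
Gross's argument needs the dynamics to dissipate the whole right-hand side. This fails for the underdamped Langevin equation with friction $\gamma>0$,
\begin{equation}\label{eq:sde}
 \ud X_t=V_t\ud t,\qquad \ud V_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud B_t .
\end{equation}
Let $\kappa$ be the standard Gaussian measure. Densities relative to the equilibrium $\mu=\mu_x\otimes\kappa$ evolve by
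\[
 \Pt_t=\e^{t(-\La+\gamma\Ls)},\qquad \La=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad \Ls=-\nabla_v^*\nabla_v,
\]
where $\nabla_v^*F=-\divg_vF+v\cdot F$. The entropy decreases at the rate $\gamma I_v(g)$, with $I_v(g)=\int\abs{\nabla_vg}^2/g\ud\mu$, and this vanishes on every density that depends on $x$ alone.

Recovering the missing directions is the subject of hypocoercivity~\cite{VillaniHypo}. One method is to average in time. It leads to the space-time Poincar\'e inequalities of Albritton, Armstrong, Mourrat and Novack~\cite{AAMN} and of Cao, Lu and Wang~\cite{CLW}. For the entropy, Lu~\cite{Lu} obtained the sharp decay rate $\sqrt\rho$ when $U$ is convex. Li and Lu~\cite{LL1} then proved a space-time LSI for controlled paths and derived hypercontractivity of $\Pt_t$ from it. They assume $\abs{\nabla^2U}\lesssim1+\abs{\nabla U}$, and three boundedness and moment conditions on the path. Their later paper~\cite{LL2} removes these assumptions from the space-time LSI, and allows all window lengths and certain semiconvex potentials.

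These entropy estimates share one mechanism, which also appears in the work of Mitra, Srinivasan, Wang and Wibisono~\cite{MSWW} on Hamiltonian Monte Carlo. At each time, the spatial marginal $q_t\mu_x$ is transported optimally to $\mu_x$, and one bounds the second time derivative of $W_2^2(q_t\mu_x,\mu_x)$. In~\cite{LL1,LL2} this takes a Wasserstein acceleration inequality, whose proof uses the stability of Brenier maps. It also takes an approximation of the given path by smooth controlled paths, with control of the action. The purpose of this paper is to show that both steps can be avoided.

\subsection*{Main results}
We assume only that $U$ is smooth and convex and that \eqref{eq:lsi} holds.

\medskip
\noindent(1) \textbf{Space-time logarithmic Sobolev inequality.}
Let $\{g_t\}_{0<t<T}$ be probability densities relative to $\mu$, with entropy locally integrable in time. Suppose that a current $W$ \emph{drives} $g$, in the sense that
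\begin{equation}\label{eq:path}
 (\partial_t+\La)g=\nabla_v^*W\qquad\text{in }\mathcal D'((0,T)\times\RR^{2d}).
\end{equation}
With $\ud\muT=T^{-1}\ud t\ud\mu$, set
\begin{equation}\label{eq:functionals}
 \Ent_{\muT}(g)=\int g\log g\ud\muT,\qquad
 I_{v,T}(g)=\int\frac{\abs{\nabla_vg}^2}{g}\ud\muT,\qquad
 J_T(g,W)=\int\frac{\abs W^2}{g}\ud\muT,
\end{equation}
and let $\mathcal A_T(g)$ be the infimum of $J_T(g,W)$ over the currents driving $g$. Theorem~\ref{thm:stlsi} states that, for every $T>0$,
\begin{equation}\label{eq:intro-stlsi}
 \Ent_{\muT}(g)\le9\left[\max\Bigl\{1,\frac{4\pi^2}{\rho T^2}\Bigr\}I_{v,T}(g)+\frac1\rho\mathcal A_T(g)\right].
\end{equation}
This contains the main theorem of~\cite{LL1}, whose constant is at least $98$ and whose window has length at least $36\rho^{-1/2}$.

The idea is to regard $z=(t,x)$ as a position and $\hat v=(1,v)$ as its velocity. We give time a log-concave probability density $\omega$ that vanishes at $0$ and $T$, and compare two measures on $\RR^{1+d}$:
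\[
 \nu=\omega(t)\,q_t(x)\ud t\ud\mu_x,\qquad \sigma=\omega(t)\ud t\ud\mu_x=\e^{-\cU(z)}\ud z .
\]
The balances of mass and momentum for \eqref{eq:path} form a single static equation,
\[
 \divg_z(S\nu)=(b-\nabla\cU)\,\nu .
\]
Here $S(z)$ is the conditional expectation of $\hat v\otimes\hat v$, and $b$ is bounded in terms of $W$ and the mean velocity. Testing this equation with the Brenier displacement from $\nu$ to $\sigma$ gives
\begin{equation}\label{eq:intro-hwi}
 \Ent(\nu\mid\sigma)\le\int\bigl(\tr S-(d+1)-\log\det S\bigr)\ud\nu+\norm b_{L^2(\nu)}W_2(\nu,\sigma).
\end{equation}
The integrand is at most twice the conditional entropy of the velocity, so it is controlled by $I_v$. Talagrand's inequality absorbs the last term. Finally, a bound on the time variation of the entropy removes the weight $\omega$.

\medskip
\noindent(2) \textbf{Hypocoercive hypercontractivity.}
For all $\gamma,T>0$ and $p>1$, Theorem~\ref{thm:hyper} gives
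\begin{equation}\label{eq:delta}
 \norm{\Pt_Tf}_{L^{1+(1+\delta_T)(p-1)}(\mu)}\le\norm f_{L^p(\mu)},\qquad
 \delta_T:=\frac1{18}\min\Bigl\{\gamma T,\ \frac{\rho T}{\gamma},\ \frac{\gamma\rho T^3}{4\pi^2}\Bigr\}.
\end{equation}
We obtain it by applying \eqref{eq:intro-stlsi} to the forward/backward interpolation of~\cite[Section~4]{LL1}, which goes back to~\cite{Neveu,BE} in the reversible case. That strategy is Li and Lu's. Our change is to keep the forward and backward dissipations apart, which treats every $p$ at once and makes Riesz--Thorin interpolation unnecessary.

\medskip
\noindent(3) \textbf{R\'enyi divergence decay.}
Iterating \eqref{eq:delta} as in~\cite{LL1} shows that R\'enyi divergences of every order greater than one decay at a rate of order $\min\{\gamma,\rho/\gamma\}$. For $\gamma=\sqrt\rho$ this is the ballistic rate; see Corollary~\ref{cor:renyi} and Remark~\ref{rem:rates}.

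\subsection*{Comparison and discussion}
Sections~\ref{sec:setting} and~\ref{sec:stlsi} replace Sections~2--3 and both appendices of~\cite{LL1}, together with the lemmas imported there from~\cite{Lu}. No Wasserstein distance is differentiated, and there is no corrector, Lyapunov functional or recovery sequence. The path is mollified only once, locally, in the standard renormalization argument of Lemma~\ref{lem:variation}. The outside results behind \eqref{eq:intro-stlsi} are classical and are stated in Section~\ref{sec:setting}. Apart from its numerical constant, the inequality \eqref{eq:intro-stlsi} is already in~\cite{LL2}, so the contribution here is the proof. We do not treat the semiconvex case of that paper.

Several ingredients have clear antecedents. Serre~\cite{Serre} tested positive tensors of controlled divergence against Brenier maps, and applied this to space-time mass-momentum tensors to obtain higher integrability for fluid and kinetic equations. Inequality \eqref{eq:intro-hwi} is a relative-entropy counterpart of his estimate. When $S$ is the identity it is the HWI inequality of Otto and Villani~\cite{OV}, and our argument is then essentially that of Cordero-Erausquin~\cite{CE}. When $b=0$, the field $S$ is a Stein kernel; see~\cite{LNP} for other entropy bounds involving such kernels. At a fixed time, Lu~\cite[Section~5]{Lu} already combines the Monge--Amp\`ere equation with an entropy bound on the velocity covariance. Doing so in space-time is what eliminates the acceleration inequality. Log-concave time weights occur in~\cite{MSWW} as laws of integration times, and the $L^2$ theory of~\cite{AAMN,CLW} also treats $(t,x)$ as one variable.

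\section{Setting and preliminaries}\label{sec:setting}

We write $\mu_x=Z_x^{-1}\e^{-U}\ud x$ and $\Ent(\nu\mid\sigma)=\Ent_\sigma(\mathrm d\nu/\mathrm d\sigma)$. The following hypothesis is in force throughout.

\begin{assumption}\label{ass}
The function $U\in C^\infty(\RR^d)$ is convex, and $\mu_x$ is a probability measure satisfying \eqref{eq:lsi}.
\end{assumption}

The LSI is used only through Talagrand's inequality, which it implies~\cite{OV}:
\begin{equation}\label{eq:T2}
 W_2^2(q\mu_x,\mu_x)\le\frac2\rho\Ent_{\mu_x}(q)\qquad\text{for all probability densities }q.
\end{equation}
A log-concave probability density has exponential tails. In particular $U$ grows at least linearly, and we normalize $\min U=0$. Fix a smooth nonincreasing $\chi:\RR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. As in~\cite{LL1}, we localize along energy levels. The functions $\chi_R=\chi\bigl((U(x)+\abs v^2/2)/R\bigr)$ satisfy
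\begin{equation}\label{eq:cutoff}
 \chi_R\in C_c^\infty(\RR^{2d}),\qquad \chi_R\uparrow1,\qquad \La\chi_R=0,\qquad \abs{\nabla_v\chi_R}\le CR^{-1/2}.
\end{equation}
Since $\La$ is antisymmetric with respect to $\mu$, we have $\int\chi_R\La f\ud\mu=0$ for every $f\in C^1(\RR^{2d})$.

Let $g$ be a probability density relative to $\mu$. The Gibbs variational inequality is
\begin{equation}\label{eq:gibbs}
 \int\phi\,g\ud\mu\le\Ent_\mu(g)+\log\int\e^\phi\ud\mu .
\end{equation}
Let $\Pi_v$ denote integration in $v$ against $\kappa$. Put $q=\Pi_vg$, and $h_x=g(x,\cdot)/q(x)$ where $q(x)>0$. The chain rule for entropy and the Gaussian LSI~\cite{Gross} give
\begin{equation}\label{eq:split}
 \Ent_\mu(g)=\Ent_{\mu_x}(q)+\Ent_v(g),\qquad
 \Ent_v(g):=\int\Ent_\kappa(h_x)\,q\ud\mu_x\le\frac12I_v(g).
\end{equation}

For a symmetric positive definite $n\times n$ matrix $S$, set
\[
 \cB(S)=\tr S-n-\log\det S .
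\]
This is nonnegative because $\log\lambda\le\lambda-1$. Write $S:M=\tr(S^{\mathsf T}M)$. If $M$ is also symmetric positive definite, then $\cB(S^{1/2}MS^{1/2})\ge0$ can be rewritten as
\begin{equation}\label{eq:logdet}
 \log\det M\le\cB(S)+S:(M-\mathrm{Id}).
\end{equation}
The next lemma expresses the maximum-entropy property of Gaussian measures; compare~\cite[Lemma~2.1]{LL2}.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $h$ be a probability density relative to $\kappa$, with finite entropy and mean $m$. Put $\hat v=(1,v)$ and $S=\int\hat v\otimes\hat v\,h\ud\kappa$. Then $S$ is positive definite and
\[
 \abs m^2\le\cB(S)\le2\Ent_\kappa(h).
\]
\end{lemma}

\begin{proof}
The covariance $\Sigma$ of $h\kappa$ is finite by the Gibbs inequality with $\phi=\abs v^2/4$. It is positive definite because $h\kappa$ has a density. Since
\[
 S=\begin{pmatrix}1&m^{\mathsf T}\\ m&\Sigma+m\otimes m\end{pmatrix},
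\]
the matrix $S$ is positive definite and $\det S=\det\Sigma$. Hence $\cB(S)=\abs m^2+\cB(\Sigma)\ge\abs m^2$. If $\mathcal N$ is the Gaussian measure with mean $m$ and covariance $\Sigma$, then
\[
 \abs m^2+\cB(\Sigma)=2\int\log\frac{\mathrm d\mathcal N}{\mathrm d\kappa}\,h\ud\kappa
 =2\Ent_\kappa(h)-2\Ent(h\kappa\mid\mathcal N)\le2\Ent_\kappa(h).\qedhere
\]
\end{proof}

We quote two more classical results. A superscript $\veps$ denotes convolution, in all variables, with a smooth compactly supported probability density rescaled to size $\veps$.

\medskip
\noindent\emph{The Brenier--McCann theorem} (\cite{Brenier,McCann}; see \cite[Theorems~2.12 and~4.8]{VillaniOT}).
Let $\nu_0,\nu_1$ be probability measures on $\RR^n$ with finite second moments and Lebesgue densities $f_0,f_1$. There is a convex function $\Phi$ whose gradient pushes $\nu_0$ to $\nu_1$, and every such function satisfies
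\begin{equation}\label{eq:MA}
 \int\abs{\nabla\Phi(z)-z}^2\ud\nu_0=W_2^2(\nu_0,\nu_1),\qquad
 f_0=f_1(\nabla\Phi)\det\nabla^2\Phi\quad\nu_0\text{-a.e.}
\end{equation}
Here $\nabla^2\Phi$ is the matrix in the second-order Taylor expansion of $\Phi$, which exists almost everywhere in the domain of $\Phi$ by Alexandrov's theorem.

If $\nu_1$ is carried by $\{\abs z\le L\}$, we may take $\Phi$ to be $L$-Lipschitz on $\RR^n$. Indeed, replacing $\Phi$ by the supremum of its affine minorants of slope at most $L$ leaves $\nabla\Phi$ unchanged $\nu_0$-a.e. Inserting the Taylor expansion into the convolution then shows that
\begin{equation}\label{eq:alex}
 \nabla\Phi^\veps\to\nabla\Phi,\qquad \nabla^2\Phi^\veps\to\nabla^2\Phi\qquad\text{a.e. as }\veps\to0 .
\end{equation}

\medskip
\noindent\emph{Friedrichs' commutator lemma} (see \cite[Lemma~II.1]{DL}).
If $c$ is a smooth vector field on an open subset of $\RR^n$ and $f\in L^1_{\rm loc}$, then
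\begin{equation}\label{eq:friedrichs}
 c\cdot\nabla f^\veps-(c\cdot\nabla f)^\veps\to0\qquad\text{in }L^1_{\rm loc}.
\end{equation}

\section{Space-time logarithmic Sobolev inequality}\label{sec:stlsi}

We first prove the static inequality \eqref{eq:intro-hwi} in any dimension, and then apply it in dimension $d+1$.

\subsection{An HWI inequality for positive tensors}

\begin{proposition}[Static inequality]\label{prop:hwi}
Let $\Omega\subset\RR^n$ be open and convex. Let $\cU\in C^1(\Omega)$ be convex, with $\sigma=\mathbf 1_\Omega\e^{-\cU}\ud z$ a probability measure. Let $\nu$ be a probability measure with finite second moment and $\Ent(\nu\mid\sigma)<\infty$, such that $\abs{\nabla\cU}$ is $\nu$-integrable on bounded sets. Suppose that a field $S\in L^1(\nu)$ of symmetric positive definite matrices and a vector field $b\in L^2(\nu)$ satisfy
\begin{equation}\label{eq:stein}
 \int\bigl[S:\nabla\Xi+(b-\nabla\cU)\cdot\Xi\bigr]\ud\nu=0\qquad\text{for all }\Xi\in C_c^\infty(\RR^n;\RR^n).
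\end{equation}
Then
\begin{equation}\label{eq:hwi}
 \Ent(\nu\mid\sigma)\le\int\cB(S)\ud\nu+\norm b_{L^2(\nu)}W_2(\nu,\sigma).
\end{equation}
\end{proposition}

\begin{proof}
Write $\nu=f\sigma$. For large $L$, let $c_L=\sigma(\abs z\le L)$, and let $\sigma_L$ be $\sigma$ conditioned on $\{\abs z\le L\}$. Choose a convex $L$-Lipschitz function $\Phi$ whose gradient pushes $\nu$ to $\sigma_L$, and put $\xi(z)=\nabla\Phi(z)-z$. By \eqref{eq:MA}, the matrix $\nabla^2\Phi$ is positive definite $\nu$-a.e. Take logarithms in \eqref{eq:MA}, and use \eqref{eq:logdet} and the convexity of $\cU$. This gives, $\nu$-a.e.,
\begin{equation}\label{eq:pointwise}
\begin{aligned}
 \log(c_Lf)&=\log\det\nabla^2\Phi+\cU(z)-\cU(z+\xi)\\
 &\le\cB(S)+S:(\nabla^2\Phi-\mathrm{Id})-\nabla\cU\cdot\xi .
\end{aligned}
\end{equation}

Let $\eta(z)=\chi(\abs z/R)$ with $R\ge L$, and let $\xi_\veps(z)=\nabla\Phi^\veps(z)-z$. The choice $\Xi=\eta\,\xi_\veps$ in \eqref{eq:stein} yields
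\[
 \int\eta\bigl[S:(\nabla^2\Phi^\veps-\mathrm{Id})-\nabla\cU\cdot\xi_\veps\bigr]\ud\nu
 =-\int(\eta\,b+S\nabla\eta)\cdot\xi_\veps\ud\nu .
\]
Let $\veps\to0$ and use \eqref{eq:alex}. Fatou's lemma applies to the term $\eta\,S:\nabla^2\Phi^\veps$, which is nonnegative because $\Phi^\veps$ is convex. Dominated convergence applies to all other terms, because $\abs{\xi_\veps}\le L+\abs z$. So the same relation holds for $\Phi$ and $\xi$, with $\le$ in place of equality. Combining it with \eqref{eq:pointwise}, we obtain
\[
 \int\eta\log(c_Lf)\ud\nu\le\int\cB(S)\ud\nu+\norm b_{L^2(\nu)}W_2(\nu,\sigma_L)+\int\abs S\,\abs{\nabla\eta}\,\abs\xi\ud\nu .
\]
Since $\abs{\nabla\eta}\abs\xi\le3\norm{\chi'}_\infty\mathbf 1_{\{\abs z\ge R\}}$, the last integral tends to zero as $R\to\infty$. The left-hand side tends to $\Ent(\nu\mid\sigma)+\log c_L$. Finally let $L\to\infty$. Then $c_L\to1$, and $W_2(\sigma_L,\sigma)\to0$ because $\sigma$ has a finite second moment.
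\end{proof}

\subsection{Application to finite-action paths}

In \eqref{eq:functionals}, the gradient $\nabla_vg$ is a weak derivative. We read $0/0$ as $0$, and a positive number divided by $0$ as $+\infty$.

\begin{definition}[Finite-action pair]\label{def:pair}
A pair $(g,W)$ of measurable functions on $(0,T)\times\RR^{2d}$ is a \emph{finite-action pair} if $g_t$ is a probability density relative to $\mu$ for a.e.\ $t$, the function $t\mapsto\Ent_\mu(g_t)$ is locally integrable on $(0,T)$, both $I_{v,T}(g)$ and $J_T(g,W)$ are finite, and \eqref{eq:path} holds.
\end{definition}

For such a pair, $W$ and $\nabla_vg$ lie in $L^1(\muT)$ by the Cauchy--Schwarz inequality. Equation \eqref{eq:path} means that
\begin{equation}\label{eq:weak}
 \iint\bigl[g\,(\partial_t+\La)\zeta+W\cdot\nabla_v\zeta\bigr]\ud\mu\ud t=0
 \qquad\text{for all }\zeta\in C_c^\infty((0,T)\times\RR^{2d}).
\end{equation}
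For smooth paths, the derivative of the entropy is formally $\int W\cdot\nabla_v\log g\ud\mu$. We need only the resulting bound, which we prove by renormalization in the manner of~\cite{DL}.

\begin{lemma}[Variation of the entropy]\label{lem:variation}
For a finite-action pair, $t\mapsto\Ent_\mu(g_t)$ agrees a.e.\ with an absolutely continuous function $E$ on $[0,T]$, and
\begin{equation}\label{eq:variation}
 \int_0^T\abs{E'}\ud t\le\frac{\sqrt\rho\,T}2\Bigl[I_{v,T}(g)+\frac1\rho J_T(g,W)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Put $k=\frac{\sqrt\rho}{2}\bigl(\abs{\nabla_vg}^2+\rho^{-1}\abs W^2\bigr)/g$, which lies in $L^1(\muT)$. Young's inequality, followed by the Cauchy--Schwarz inequality in the convolution, gives
\begin{equation}\label{eq:cs}
 \abs{\nabla_vg^\veps\cdot W^\veps}\le\frac{\sqrt\rho}2\bigl(\abs{\nabla_vg^\veps}^2+\rho^{-1}\abs{W^\veps}^2\bigr)\le g^\veps k^\veps .
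\end{equation}
Mollifying \eqref{eq:path}, we get $(\partial_t+\La)g^\veps=\nabla_v^*W^\veps+r_\veps$. By \eqref{eq:friedrichs},
\[
 r_\veps=\La g^\veps-(\La g)^\veps+(v\cdot W)^\veps-v\cdot W^\veps\to0\qquad\text{in }L^1_{\rm loc}.
\]
Define $\beta_N$ on $[0,\infty)$ by $\beta_N(1)=\beta_N'(1)=0$ and $\beta_N''(s)=\bigl(s+(1+s^2)/N\bigr)^{-1}$. Then $\beta_N'$ is bounded, $0\le s\beta_N''(s)\le1$, and $0\le\beta_N(s)\uparrow s\log s-s+1$ as $N\to\infty$.

Let $\theta\in C_c^\infty(0,T)$. Multiply the mollified equation by $\theta\chi_R\beta_N'(g^\veps)$ and integrate against $\mathrm d\mu\ud t$. The term with $\La$ vanishes by \eqref{eq:cutoff}, so
\[
 -\iint\theta'\chi_R\beta_N(g^\veps)
 =\iint\theta\Bigl[\chi_R\beta_N''(g^\veps)\nabla_vg^\veps\cdot W^\veps
 +\beta_N'(g^\veps)\bigl(W^\veps\cdot\nabla_v\chi_R+\chi_Rr_\veps\bigr)\Bigr].
\]
By \eqref{eq:cs}, the first term in the bracket is at most $\chi_Rk^\veps$ in absolute value. All integrands are supported in a fixed compact set, so letting $\veps\to0$ gives
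\[
 \Bigl|\iint\theta'\chi_R\beta_N(g)\Bigr|\le\iint\abs\theta\,k+C_NR^{-1/2}\iint\abs\theta\,\abs W .
\]
Let $R\to\infty$ and then $N\to\infty$. Dominated convergence yields
\[
 \Bigl|\int_0^T\theta'(t)\Ent_\mu(g_t)\ud t\Bigr|\le\int_0^T\abs{\theta(t)}\int k_t\ud\mu\ud t .
\]
Thus the distributional derivative of the entropy is a function bounded in absolute value by $\int k_t\ud\mu\in L^1(0,T)$, which proves the lemma.
\end{proof}

The main step uses the probability density
\begin{equation}\label{eq:omega}
 \omega(t)=\frac2T\sin^2\frac{\pi t}T\quad\text{on }(0,T),\qquad\text{for which}\qquad
 \frac{\omega'(t)^2}{\omega(t)}=\frac{8\pi^2}{T^3}\cos^2\frac{\pi t}T .
\end{equation}
It is log-concave, and both $\omega$ and $\omega'$ vanish at the endpoints.

\begin{proposition}[Weighted space-time inequality]\label{prop:weighted}
Every finite-action pair satisfies
\begin{equation}\label{eq:weighted}
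 \int_0^T\omega\Ent_\mu(g_t)\ud t\le
 \int_0^T\Bigl(\frac52\,\omega+\frac4\rho\,\frac{(\omega')^2}{\omega}\Bigr)I_v(g_t)\ud t
 +\frac4\rho\int_0^T\omega\int\frac{\abs{W_t}^2}{g_t}\ud\mu\ud t .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: The two measures.}
On $\Omega=(0,T)\times\RR^d$, with $q_t=\Pi_vg_t$, define
\[
 \sigma=\omega\ud t\ud\mu_x,\qquad \nu=\omega\,q_t\ud t\ud\mu_x,\qquad \cU(t,x)=U(x)-\log\omega(t)+\log Z_x .
\]
Then $\sigma$ has Lebesgue density $\e^{-\cU}$ and $\cU$ is convex. Since $\omega\abs{\nabla\cU}\le\abs{\omega'}+\omega\abs{\nabla U}$, the function $\abs{\nabla\cU}$ is $\nu$-integrable on bounded sets. Put
\[
 H_x=\Ent(\nu\mid\sigma)=\int_0^T\omega\Ent_{\mu_x}(q_t)\ud t,\qquad H_v=\int_0^T\omega\Ent_v(g_t)\ud t .
\]
Both are finite by Lemma~\ref{lem:variation} and \eqref{eq:split}. The measures $\nu$ and $\sigma$ have the same time marginal, so they can be coupled at equal times. By \eqref{eq:T2},
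\begin{equation}\label{eq:T2st}
 W_2^2(\nu,\sigma)\le\int_0^T\omega\,W_2^2(q_t\mu_x,\mu_x)\ud t\le\frac2\rho H_x .
\end{equation}
In particular $\nu$ has a finite second moment.

\medskip
\noindent\emph{Step 2: The static equation.}
On $\{q>0\}$, define
\[
 m=\frac{\Pi_v(vg)}q,\qquad S=\frac{\Pi_v(\hat v\otimes\hat v\,g)}q,\qquad
 b=\Bigl(0,\ \frac{\omega'}\omega\,m+\frac{\Pi_vW}q\Bigr).
\]
Apply Lemma~\ref{lem:gauss} to the conditional velocity densities. It shows that $S$ is positive definite $\nu$-a.e. Together with \eqref{eq:split}, it also gives
\begin{equation}\label{eq:Sbound}
 \int\cB(S)\ud\nu\le2H_v,\qquad \int\abs{m_t}^2q_t\ud\mu_x\le I_v(g_t).
\end{equation}
Since $\abs{\Pi_vW}^2\le q\,\Pi_v(\abs W^2/g)$, it follows that
\begin{equation}\label{eq:bbound}
 \norm b_{L^2(\nu)}^2\le2\int_0^T\frac{(\omega')^2}\omega I_v(g_t)\ud t
 +2\int_0^T\omega\int\frac{\abs{W_t}^2}{g_t}\ud\mu\ud t<\infty .
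\end{equation}
Lemma~\ref{lem:variation} and \eqref{eq:gibbs} with $\phi=\abs v^2/4$ show that $\abs{\hat v}^2g\in L^1(\muT)$. Hence $S\in L^1(\nu)$, and $\abs{\hat v}\abs W\in L^1(\muT)$ by the Cauchy--Schwarz inequality.

Let $\Xi=(\Xi_0,\Xi_x)\in C_c^\infty(\RR^{1+d};\RR^{1+d})$, and set $\zeta=\omega(t)\,\hat v\cdot\Xi(t,x)$. Because $\partial_t+v\cdot\nabla_x=\hat v\cdot\nabla_z$,
\begin{equation}\label{eq:zeta}
 (\partial_t+\La)\zeta=\omega\,(\hat v\otimes\hat v):\nabla\Xi+\omega'\,(\Xi_0+v\cdot\Xi_x)-\omega\,\nabla U\cdot\Xi_x,
 \qquad \nabla_v\zeta=\omega\,\Xi_x .
\end{equation}
This $\zeta$ is allowed in \eqref{eq:weak}. To see it, test with $\chi_R\,\omega_j\,\hat v\cdot\Xi$, where $\omega_j\in C_c^\infty(0,T)$ tends to $\omega$ in $C^1([0,T])$. Then let $R,j\to\infty$, using \eqref{eq:cutoff} and the integrability of $\abs{\hat v}^2g+\abs{\hat v}\abs W$. Now insert \eqref{eq:zeta} into \eqref{eq:weak} and integrate in $v$. Since $-\nabla\cU=(\omega'/\omega,-\nabla U)$, the result is exactly \eqref{eq:stein}.

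\medskip
\noindent\emph{Step 3: Absorption.}
Proposition~\ref{prop:hwi}, \eqref{eq:T2st} and \eqref{eq:Sbound} give
\[
 H_x\le2H_v+\norm b_{L^2(\nu)}\sqrt{2H_x/\rho}\le2H_v+\frac12H_x+\frac1\rho\norm b_{L^2(\nu)}^2 .
\]
Therefore $H_x+H_v\le5H_v+2\rho^{-1}\norm b_{L^2(\nu)}^2$. By \eqref{eq:split} and \eqref{eq:bbound}, this implies \eqref{eq:weighted}.
\end{proof}

\begin{theorem}[Space-time logarithmic Sobolev inequality]\label{thm:stlsi}
Under Assumption~\ref{ass}, for every $T>0$ and every finite-action pair $(g,W)$,
\begin{equation}\label{eq:stlsi}
 \Ent_{\muT}(g)\le9\Bigl[\Lambda_T\,I_{v,T}(g)+\frac1\rho J_T(g,W)\Bigr],\qquad
 \Lambda_T:=\max\Bigl\{1,\frac{4\pi^2}{\rho T^2}\Bigr\}.
\end{equation}
The same bound holds with $\mathcal A_T(g)$ in place of $J_T(g,W)$.
\end{theorem}

\begin{proof}
Suppose first that $\sqrt\rho\,T\le4\pi$. By \eqref{eq:omega},
\[
 \frac52\,\omega+\frac4\rho\,\frac{(\omega')^2}\omega
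 =\frac1T\Bigl(5\sin^2\frac{\pi t}T+\frac{32\pi^2}{\rho T^2}\cos^2\frac{\pi t}T\Bigr)\le\frac{8\Lambda_T}T,
 \qquad 4\omega\le\frac8T .
\]
With $E$ as in Lemma~\ref{lem:variation}, Proposition~\ref{prop:weighted} thus gives
\[
 \int_0^T\omega E\ud t\le8\Bigl[\Lambda_TI_{v,T}(g)+\frac1\rho J_T(g,W)\Bigr].
\]
Next, $T^{-1}-\omega=T^{-1}\cos(2\pi t/T)$. An integration by parts and \eqref{eq:variation} give
\[
 \Ent_{\muT}(g)-\int_0^T\omega E\ud t=-\frac1{2\pi}\int_0^T\sin\frac{2\pi t}T\,E'(t)\ud t
 \le\frac{\sqrt\rho\,T}{4\pi}\Bigl[I_{v,T}(g)+\frac1\rho J_T(g,W)\Bigr].
\]
Adding the last two bounds proves \eqref{eq:stlsi} in this case.

If $\sqrt\rho\,T>4\pi$, divide $(0,T)$ into equal intervals whose length $\ell$ satisfies $2\pi\le\sqrt\rho\,\ell\le4\pi$. Then $\Lambda_\ell=1$, and we average the inequalities for these intervals. The last assertion follows by taking the infimum over $W$.
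\end{proof}

\begin{remark}[The statements of Li and Lu]\label{rem:compare}
For $\Gamma>0$ and $M=\max\{\Gamma,\Gamma^{-1}\}$, the space-time LSI of~\cite[Section~3]{LL1} asserts that
\[
 \Ent_{\muT}(g)\le C_{\rm ST}\bigl[I_{v,T}(g)+\rho^{-1}\mathcal A_T(g)\bigr],\qquad
 C_{\rm ST}=80M^2+16M+2,\qquad \sqrt\rho\,T\ge32M+4 .
\]
There $\Lambda_T=1$ and $C_{\rm ST}\ge98$. The regular paths and the admissible paths of~\cite{LL1} both have locally integrable entropy. So Theorem~\ref{thm:stlsi} covers them whenever the right-hand side is finite.

For regular paths, \cite{LL1} writes the action as $a^2=T^{-1}\int_0^T\norm{r_t}_{-1,g_t}^2\ud t$. Here $r_t=(\partial_t+\La)g_t$, and the norm is dual to $\zeta\mapsto\norm{\nabla_v\zeta}_{L^2(g_t\mu)}$. This form is covered too. If $a<\infty$, then $\abs{\int r\zeta\ud\muT}\le a\norm{\nabla_v\zeta}_{L^2(g\muT)}$ for all test functions $\zeta$. The Riesz representation theorem then provides a driving current $W$ with $J_T(g,W)\le a^2$.
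\end{remark}

\section{The time-interpolation estimate}\label{sec:interpolation}

Fix $\gamma,T>0$. We use the following standard facts about \eqref{eq:sde}; see~\cite[Section~5.2]{HN} for the construction of the semigroup with a smooth potential. The process does not explode, since its generator $\La+\gamma\Ls$ maps $U+\abs v^2/2$ to a function bounded above by $\gamma d$. Its transition semigroup is the $L^2(\mu)$-adjoint $\Pt_t^*$ of $\Pt_t$, and the two are conjugate under $v\mapsto-v$. Both are Markov, preserve $\mu$, and are strongly continuous on $L^2(\mu)$. Their orbits solve the corresponding Kolmogorov equations and are smooth for $t>0$ by H\"ormander's theorem~\cite{Hormander}.

Let $\varphi,\psi$ be measurable functions with values in a compact subinterval of $(0,\infty)$. Following~\cite{LL1}, put
\[
 \varphi_t=\Pt_t\varphi,\qquad \psi_t=\Pt_{T-t}^*\psi,\qquad Z=\int\psi\,\Pt_T\varphi\ud\mu,\qquad G_t=\frac{\varphi_t\psi_t}Z .
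\]
The functions $\varphi_t,\psi_t$ take values in the same interval, and each $G_t$ is a probability density. Write $E(t)=\Ent_\mu(G_t)$, and define the forward and backward dissipations
\[
 d_+(t)=\gamma\int\abs{\nabla_v\log\varphi_t}^2G_t\ud\mu,\qquad
 d_-(t)=\gamma\int\abs{\nabla_v\log\psi_t}^2G_t\ud\mu,\qquad
 D_\pm=\int_0^Td_\pm\ud t .
\]

\begin{lemma}[Interpolation identities]\label{lem:interp}
Let $W=-\gamma G\,(\nabla_v\log\varphi_t-\nabla_v\log\psi_t)$. Then $(G,W)$ is a finite-action pair, and
\begin{equation}\label{eq:parallelogram}
 I_{v,T}(G)+\gamma^{-2}J_T(G,W)=\frac{2(D_++D_-)}{\gamma T}<\infty .
\end{equation}
Moreover, $E(t)$ and $\int G_t\log\psi_t\ud\mu$ are absolutely continuous on $[0,T]$, with
\begin{equation}\label{eq:derivatives}
 E'=d_--d_+,\qquad \frac{\mathrm d}{\mathrm dt}\int G_t\log\psi_t\ud\mu=d_- .
\end{equation}
\end{lemma}

\begin{proof}
For $0<t<T$ we have $(\partial_t+\La)\varphi_t=\gamma\Ls\varphi_t$ and $(\partial_t+\La)\psi_t=-\gamma\Ls\psi_t$. Multiply the first equation by $2\chi_R^2\varphi_t$. By \eqref{eq:cutoff} and Young's inequality,
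\[
 \frac{\mathrm d}{\mathrm dt}\int\chi_R^2\varphi_t^2\ud\mu\le-\gamma\int\chi_R^2\abs{\nabla_v\varphi_t}^2\ud\mu+\frac CR .
\]
Hence $\nabla_v\varphi_t\in L^2(\muT)$. The same holds for $\psi_t$, so $D_\pm<\infty$.

Let $F$ be smooth on $(0,\infty)^2$, with partial derivatives $F_i,F_{ij}$ evaluated at $(\varphi_t,\psi_t)$. In the chain rule the two terms containing $F_{12}$ cancel, leaving
\begin{equation}\label{eq:F}
\begin{aligned}
 (\partial_t+\La)F(\varphi_t,\psi_t)={}&-\gamma\nabla_v^*\bigl(F_1\nabla_v\varphi_t-F_2\nabla_v\psi_t\bigr)\\
 &-\gamma F_{11}\abs{\nabla_v\varphi_t}^2+\gamma F_{22}\abs{\nabla_v\psi_t}^2 .
\end{aligned}
\end{equation}
For $F(r,s)=rs/Z$, this says that $W$ drives $G$. The entropy of $G_t$ is bounded because $G$ is bounded. Since $\nabla_v\log G_t=\nabla_v\log\varphi_t+\nabla_v\log\psi_t$, identity \eqref{eq:parallelogram} is the parallelogram law.

Now integrate \eqref{eq:F} against $\chi_R\ud\mu\ud t$ over a compact time interval in $(0,T)$. The divergence term is $O(R^{-1/2})$ by \eqref{eq:cutoff}. Letting $R\to\infty$, we obtain the integrated form of
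\[
 \frac{\mathrm d}{\mathrm dt}\int F(\varphi_t,\psi_t)\ud\mu
 =\gamma\int\bigl(F_{22}\abs{\nabla_v\psi_t}^2-F_{11}\abs{\nabla_v\varphi_t}^2\bigr)\ud\mu .
\]
It extends to the endpoints by strong continuity. The choices $F=(rs/Z)\log(rs/Z)$ and $F=(rs/Z)\log s$ give \eqref{eq:derivatives}.
\end{proof}

\begin{proposition}[Endpoint and pairing bounds]\label{prop:pairing}
With $\delta_T$ as in \eqref{eq:delta},
\begin{equation}\label{eq:endpoint}
 \delta_TE(T)\le D_++(1+\delta_T)D_- .
\end{equation}
If $1<p,q<\infty$, $q'=q/(q-1)$ and $\norm\varphi_{L^p(\mu)}=\norm\psi_{L^{q'}(\mu)}=1$, then also
\begin{equation}\label{eq:pairing}
 p\log Z\le\frac{q-p}q\,E(T)-(p-1)D_+-D_- .
\end{equation}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:stlsi} and \eqref{eq:parallelogram} give
\[
 \frac1T\int_0^TE\ud t\le9\max\Bigl\{\Lambda_T,\frac{\gamma^2}\rho\Bigr\}\frac{2(D_++D_-)}{\gamma T}=\frac{D_++D_-}{\delta_T}.
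\]
By \eqref{eq:derivatives}, $E(T)\le E(t)+D_-$ for every $t$. Averaging over $t$ proves \eqref{eq:endpoint}.

Next, integrate $\log Z=\log\varphi+\log\psi_0-\log G_0$ against $G_0\mu$. Use the second identity in \eqref{eq:derivatives}, and then \eqref{eq:gibbs} with $\phi=p\log\varphi$ and with $\phi=q'\log\psi$:
\[
 \log Z=\int G_0\log\varphi\ud\mu+\int G_T\log\psi\ud\mu-D_--E(0)
 \le\frac{E(0)}p+\frac{E(T)}{q'}-D_--E(0).
\]
Substituting $E(0)=E(T)+D_+-D_-$ and multiplying by $p$ gives \eqref{eq:pairing}.
\end{proof}

\section{Hypocoercive hypercontractivity}\label{sec:hyper}

The two bounds of Proposition~\ref{prop:pairing} now combine for every $p>1$.

\begin{theorem}[One-step hypercontractivity]\label{thm:hyper}
Let Assumption~\ref{ass} hold, let $\gamma,T>0$, and set $\alpha_T=1+\delta_T$. For every $1<p<\infty$ and $f\in L^p(\mu)$,
\[
 \norm{\Pt_Tf}_{L^q(\mu)}\le\norm f_{L^p(\mu)},\qquad q=1+\alpha_T(p-1).
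\]
\end{theorem}

\begin{proof}
Let $\varphi,\psi$ be normalized as in Proposition~\ref{prop:pairing}. Since $q-p=\delta_T(p-1)$, the bound \eqref{eq:endpoint} gives
\[
 \frac{q-p}q\,E(T)\le\frac{p-1}q\,D_++\frac{q-1}q\,D_-\le(p-1)D_++D_- .
\]
Thus $Z\le1$ by \eqref{eq:pairing}. By homogeneity,
\[
 \int\psi\,\Pt_T\varphi\ud\mu\le\norm\varphi_{L^p(\mu)}\norm\psi_{L^{q'}(\mu)}
\]
for all positive $\varphi,\psi$ bounded away from $0$ and $\infty$. Adding small constants extends this to bounded nonnegative functions. Monotone convergence extends it to all nonnegative functions. Duality and $\abs{\Pt_Tf}\le\Pt_T\abs f$ finish the proof.
\end{proof}

For $r>1$ and a probability density $f$, the R\'enyi divergence is $\Ren_r(f\mu\mid\mu)=\frac r{r-1}\log\norm f_{L^r(\mu)}$. It is nonnegative and nondecreasing in $r$.

\begin{corollary}[Iteration and R\'enyi decay]\label{cor:renyi}
Let $t\ge0$ and $n=\lfloor t/T\rfloor$. If $1<p\le q\le1+\alpha_T^n(p-1)$, then $\norm{\Pt_tf}_{L^q(\mu)}\le\norm f_{L^p(\mu)}$. If moreover $f$ is a probability density and $\nu_t=(\Pt_tf)\mu$, then
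\begin{equation}\label{eq:renyi1}
 \Ren_q(\nu_t\mid\mu)\le\frac{q(p-1)}{p(q-1)}\Ren_p(\nu_0\mid\mu).
\end{equation}
Consequently, for every $q>1$,
\begin{equation}\label{eq:renyi2}
 \Ren_q(\nu_t\mid\mu)\le q\,\alpha_T\,\e^{-(\log\alpha_T)t/T}\Ren_q(\nu_0\mid\mu).
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hyper} $n$ times. The norm bound follows because $\Pt_{t-nT}$ contracts every $L^r(\mu)$ and these norms increase with $r$. Taking logarithms gives \eqref{eq:renyi1}. For \eqref{eq:renyi2}, choose $p=1+\alpha_T^{-n}(q-1)$. The factor in \eqref{eq:renyi1} is then at most $q\alpha_T^{-n}\le q\alpha_T^{1-t/T}$, and $\Ren_p\le\Ren_q$.
\end{proof}

\begin{remark}[Constants and friction scaling]\label{rem:rates}
Let $\gamma=\Gamma\sqrt\rho$, and let $M$, $C_{\rm ST}$ and $T$ be as in Remark~\ref{rem:compare}. The results of~\cite[Section~5]{LL1} have the same form as those above, with $\delta_T$ replaced by
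\[
 \frac{2\gamma T}{4C_{\rm ST}(1+\Gamma^2)+\gamma T}\le\frac{\gamma T}{196(1+\Gamma^2)}<\frac{\gamma T}{18\max\{1,\Gamma^2\}}=\delta_T .
\]
They therefore follow, with their stated constants, from Theorem~\ref{thm:hyper} and its iteration. For $T=2\pi\rho^{-1/2}$ we have $\alpha_T=1+\pi/(9M)$. The rate in \eqref{eq:renyi2} is then of order $\sqrt\rho/M=\min\{\gamma,\rho/\gamma\}$, compared with $\sqrt\rho/M^3$ in~\cite{LL1}. This agrees with the order obtained for the relative entropy in~\cite{Lu,LL2}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AAMN} D.~Albritton, S.~Armstrong, J.-C.~Mourrat and M.~Novack, \emph{Variational methods for the kinetic Fokker--Planck equation}, Anal. PDE \textbf{17} (2024), 1953--2010.

\bibitem{BE} D.~Bakry and M.~\'Emery, \emph{Diffusions hypercontractives}, S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math. 1123, Springer, 1985, 177--206.

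\bibitem{Brenier} Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. \textbf{44} (1991), 375--417.

\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang, \emph{On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics}, Arch. Ration. Mech. Anal. \textbf{247} (2023), Paper No.~90.

\bibitem{CE} D.~Cordero-Erausquin, \emph{Some applications of mass transport to Gaussian-type inequalities}, Arch. Ration. Mech. Anal. \textbf{161} (2002), 257--269.

\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989), 511--547.

\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{HN} B.~Helffer and F.~Nier, \emph{Hypoelliptic estimates and spectral theory for Fokker--Planck operators and Witten Laplacians}, Lecture Notes in Math. 1862, Springer, 2005.

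\bibitem{Hormander} L.~H\"ormander, \emph{Hypoelliptic second order differential equations}, Acta Math. \textbf{119} (1967), 147--171.

\bibitem{LNP} M.~Ledoux, I.~Nourdin and G.~Peccati, \emph{Stein's method, logarithmic Sobolev and transport inequalities}, Geom. Funct. Anal. \textbf{25} (2015), 256--306.

\bibitem{LL1} B.~Li and J.~Lu, \emph{Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics}, arXiv:2605.25083 (2026).

\bibitem{LL2} B.~Li and J.~Lu, \emph{Space-time HWI inequalities and the Wasserstein current for kinetic equations}, arXiv:2611.04831 (2026).

\bibitem{Lu} J.~Lu, \emph{A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics}, arXiv:2605.01933 (2026).

\bibitem{McCann} R.~J.~McCann, \emph{A convexity principle for interacting gases}, Adv. Math. \textbf{128} (1997), 153--179.

\bibitem{MSWW} S.~Mitra, V.~Srinivasan, X.~Wang and A.~Wibisono, \emph{Accelerated mixing time of randomized Hamiltonian Monte Carlo}, arXiv:2607.12902 (2026).

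\bibitem{Nelson} E.~Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem{Neveu} J.~Neveu, \emph{Sur l'esp\'erance conditionnelle par rapport \`a un mouvement brownien}, Ann. Inst. H. Poincar\'e Sect. B \textbf{12} (1976), 105--109.

\bibitem{OV} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000), 361--400.

\bibitem{Serre} D.~Serre, \emph{Divergence-free positive symmetric tensors and fluid dynamics}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire \textbf{35} (2018), 1209--1234.

\bibitem{VillaniOT} C.~Villani, \emph{Topics in optimal transportation}, Grad. Stud. Math. 58, Amer. Math. Soc., 2003.

\bibitem{VillaniHypo} C.~Villani, \emph{Hypocoercivity}, Mem. Amer. Math. Soc. \textbf{202} (2009), no.~950.

\end{thebibliography}

\end{document}
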